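# Learning the Sherrington–Kirkpatrick Model under Unknown Noise at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning an Ising model when each coordinate of each sample is flipped with its own unknown probability. Existing guarantees under unknown noise concern trees and other sparse graphs. We give a polynomial-time algorithm for dense models with bounded operator norm and light-tailed local fields. We first express each flip probability as the approximate minimum of an observable, non-convex function, and show that a first-order method approaches this minimum. We then construct moment equations that halve the errors of all flip probabilities simultaneously. The algorithm recovers the couplings, fields and flip probabilities to any inverse-polynomial accuracy. It applies to the Sherrington–Kirkpatrick model at every fixed temperature, and to spin glasses on arbitrary regular graphs of polynomial degree. For the Sherrington–Kirkpatrick model on $n$ spins, the best earlier bound we know of is exponential in $\sqrt n$ and requires the flip probabilities as input.

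## 1 Introduction

Ising models can be learned efficiently from clean samples, both on sparse graphs (Bresler, 2015; Vuffray et al., 2016; Klivans and Meka, 2017) and in dense spin glasses such as the Sherrington–Kirkpatrick (SK) model (Gaitonde and Mossel, 2024; Chandrasekaran and Klivans, 2025). Much less is known when every variable is recorded with error. Goel et al. (2019) handle bit flips of known probability, and remark that it is unclear how to estimate this probability from the data. Unknown and unequal flip probabilities are well understood on trees (Katiyar et al., 2020; Casanellas et al., 2021). In this paper, we solve the problem for a class of dense models that includes the low-temperature phase of the SK model.

This setting presents three challenges. First, each spin is measured only once, and a dense graph has no small separators. The conditional independences that identify the noise on a tree are therefore unavailable. Second, correcting a learning objective for noise makes it non-convex in the unknown rates, and the equation for each spin involves the rates of all the others. Third, at low temperature a linear function with unit coefficient norm can fluctuate on the scale $\sqrt n$. A small parameter error can then cause a large error in a local field, which defeats a direct perturbation argument.

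**Our main contribution:** We give an algorithm that estimates every coupling, field and flip probability to accuracy $\varepsilon$ with $(n/\varepsilon)^{O(1)}$ samples and running time. Its first phase reweights the data until a chosen hidden spin is almost constant, so that the remaining variation in its measurement reveals the flip probability. Its second phase improves all estimates at a geometric rate. Both phases rest on anti-concentration inequalities that hold without correlation decay. The assumptions are deterministic, and we verify them for spin glasses at every fixed temperature and for a family of worst-case dense models at high temperature.

## 2 Related work

**Learning from clean samples.** The sample bounds of Vuffray et al. (2016) and Klivans and Meka (2017) are exponential in the width $\max_i(|h_i|+\sum_j|J_{ij}|)$, which is of order $\sqrt n$ in the SK model. Gaitonde and Mossel (2024) learn the SK model at high temperature. Chandrasekaran and Klivans (2025) reach low temperatures by showing that local fields have sub-Gaussian tails. We use the same phenomenon, for several fields jointly. Chatterjee (2007) used an operator norm bound to control pseudo-likelihood scores at all temperatures, and the variance estimate in our Lemma 3 is of that type. These works do not consider measurement error.

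**Learning from noisy samples.** The closest work is Goel et al. (2019). For known flip probabilities, they construct an unbiased gradient of the interaction screening objective of Vuffray et al. (2016), and obtain a sample bound exponential in the width. Our second phase uses their product-form correction with estimated rates. Bresler et al. (2008) show that unknown noise can destroy identifiability. Katiyar et al. (2020) and Casanellas et al. (2021) recover trees up to exchanges of a leaf with its parent. Anandkumar and Valluvan (2013) learn latent models with cycles under large girth and correlation decay. Le (2026) learns channels on a known grid with a prescribed latent law.

**Proxies and label noise.** An observable function whose conditional mean reproduces a latent quantity is called a bridge function in proximal causal inference (see Miao et al., 2018). Hong et al. (2023) use bridge functions to estimate gradients for a globally convergent policy optimization method. Reading a label noise rate off the extreme values of a regression function is due to Scott et al. (2013) and Liu and Tao (2016). Here the covariates also carry unknown noise, and the extreme region must be found efficiently in $n$ dimensions. Our use of a one-point monotonicity inequality follows the analysis of single-index models by Kakade et al. (2011).

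## 3 Preliminaries and notations

Let $J\in\mathbb R^{n\times n}$ be symmetric with zero diagonal and rows $J_j$, and let $h\in\mathbb R^n$. The hidden vector $X\in\{\pm1\}^n$ has law and local fields
$$
\mu(x)\propto\exp\big(\tfrac12x^\top Jx+h\cdot x\big),\qquad \theta_j(x)=h_j+J_j\cdot x .
$$
The observed vector $Y$ is obtained by flipping each $X_j$ independently with probability $(1-\rho_j)/2$. We aim to estimate $(J,h,\rho)$ from independent copies of $Y$.

Most of the discussion concerns one fixed site $i$, which we suppress from the notation. We write $\theta=\theta_i$, a function of $x_{-i}$. The *cavity measure* $\mu^c$ is the Ising model obtained by deleting spin $i$, so that
$$
\mu(x)\propto\mu^c(x_{-i})\,e^{x_i\theta}. \tag{1}
$$
For a vector $x$, let $\tilde x$ be $x$ with coordinate $i$ replaced by $1$, and let $x^\circ$ be $x$ with coordinate $i$ removed. Define $\bar U=\mathbb E[\tilde Y\mid X]$, and define $a^*$ by $a_i^*=h_i$ and $a_j^*=J_{ij}/\rho_j$ for $j\ne i$. Then $a^*\cdot\bar U=\theta$.

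**Notations.** The multilinear extension of a function $F$ on the cube is denoted by $\overline F$. If $Z$ has independent coordinates, then $\mathbb E\overline F(Z)=\overline F(\mathbb EZ)$. We write $\|f\|_\pi$ for the $L^2(\pi)$ norm. For a set $\mathcal E$ of configurations $x_{-i}$, $1_{\mathcal E}$ is the indicator of $X_{-i}\in\mathcal E$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on the constant $B$ below and may change from line to line.

## 4 Noise rate identification

Our assumptions involve a known constant $B\ge2$ and a parameter $m$ that measures how widely the interactions are spread.

**Assumption 1 (Noise level).** $1/B\le\rho_j\le1$ for every $j$.

**Assumption 2 (Interactions).** $\|J\|_{\rm op}\le B$, $\min_j\|J_j\|_2\ge1/B$, and $\max_{j,k}|J_{jk}|\le1/m$.

**Assumption 3 (Local fields).** For every $j$, the following conditions hold.

(a) $\mathbb E\exp(\theta_j(X)^2/B^2)\le n^2$.

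(b) $\mathbb P\big(\sum_kJ_{jk}^2\cosh^4\theta_k(X)>B\big)\le e^{-m}$.

Neither of the last two conditions in Assumption 2 can simply be dropped. For an isolated spin, the data reveal only $\rho_i\tanh h_i$. For a spin with zero field and a single neighbor $j$, they reveal $\rho_i$ only through $\rho_i\tanh J_{ij}$. Assumption 3(a) allows local fields of order $\sqrt{\log n}$. Assumption 3(b) says that, on average, the neighbors of a spin are not frozen. Section 6.3 verifies these conditions with $m\asymp\log^2n$.

For a nonempty set $\mathcal E$ of configurations $x_{-i}$, consider the reweighted frequency
$$
q_{\mathcal E}(z)=\frac{\mathbb E[1\{Y_i=-1\}\,e^{z\cdot\tilde Y}1_{\mathcal E}]}{\mathbb E[e^{z\cdot\tilde Y}1_{\mathcal E}]},\qquad z\in\mathbb R^n .
$$
It is observable when $\mathcal E$ is the whole cube. In the analysis, $\mathcal E$ will exclude configurations that are too rare to appear in the sample. Let $g_j(z)=\operatorname{artanh}(\rho_j\tanh z_j)$ for $j\neq i$, and define
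$$
\pi_{z,s}(x_{-i})=\frac{\mu^c(x_{-i})\,e^{g(z)\cdot x_{-i}+s\theta}\,1_{\mathcal E}}{Z_s(z)},\qquad \lambda_{\mathcal E}(z)=\log\frac{Z_1(z)}{Z_{-1}(z)},
$$
where $Z_s(z)$ is the normalizing constant.

**Theorem 1 (Identification).** If $\min_j\rho_j>0$ and $\max_j|J_{ij}|\le1/m$, then for every $z$,
$$
q_{\mathcal E}(z)=\frac{1-\rho_i}{2}+\frac{\rho_i}{1+e^{\lambda_{\mathcal E}(z)}}, \tag{2}
$$
$$
\langle\nabla\lambda_{\mathcal E}(z),a^*\rangle\ge\int_{-1}^1\operatorname{Var}_{\pi_{z,s}}(\theta)\,ds-\frac{2\|z^\circ\|_2^2}{m}. \tag{3}
$$

By (2), $q_{\mathcal E}$ approaches the flip probability from above as $\lambda_{\mathcal E}$ grows. By (3), the unknown vector $a^*$ is a direction of improvement as long as the local field retains some variance and $\|z^\circ\|_2^2\ll m$. Moving toward the minimum requires no knowledge of the other rates.

## 5 Noise rate and parameter estimation

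The tuning parameters are a constant $K$ and
$$
R=C_4\sqrt{\log(n/\varepsilon)},\qquad \delta_0=e^{-C_1R},\qquad L=C_2R,\qquad R_0=C_3L .
$$
The constants $K,C_1,C_2,C_3,C_4$ depend only on $B$ and are chosen sufficiently large in this order. We require $m\ge R_0^2$. The assumptions remain true when $m$ is decreased, so the algorithm may take $m=R_0^2$.

**Constraint sets.** For $t\in\{R,R_0\}$, draw $M_t=\lceil e^{t^2/(16B^4)}\rceil$ samples and set
$$
\mathcal K_t=\Big\{a:\ \|a^\circ\|_2\le B^2,\ \ \|a^\circ\|_\infty\le B/m,\ \ |a\cdot\tilde Y^{(l)}|\le t\ \text{ for all }l\le M_t\Big\}.
$$
This convex set excludes directions with large fluctuations. Its diameter is $O(t+\sqrt n)$.

**Initial estimator.** Let $T_1=\lceil n^2L\rceil$ and $z_0=0$. At step $k$, let $\widehat q_k(z)$ be the frequency of $Y_i=-1$ in a fresh batch of $N_1=\lceil e^{CLR_0}\rceil$ samples, weighted by $e^{z\cdot\tilde Y}$. We take the conditional gradient step
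$$
a_k\in\arg\min_{a\in\mathcal K_{R_0}}\langle\nabla\widehat q_k(z_k),a\rangle,\qquad z_{k+1}=z_k+\frac{L}{T_1}a_k, \tag{4}
$$
and set $\widehat\rho_i=1-2\min_{0\le k\le T_1}\widehat q_k(z_k)$.

**Moment equations.** Suppose that the current estimates satisfy $|\rho_j/\widehat\rho_j-1|\le\delta$ for all $j$. For a candidate correction $b$ to the $i$-th rate, define the bridge function of $F$ by
$$
F^\sharp(Y)=\overline F(y),\qquad y_i=(1-2b)Y_i/\widehat\rho_i,\qquad y_j=Y_j/\widehat\rho_j\quad(j\ne i).
$$
If $\widehat\rho=\rho$ and $b=0$, then $\mathbb E[F^\sharp(Y)\mid X]=F(X)$. For $v\in\mathbb R^n$, let
$$
W_s(x)=e^{(s-x_i)\,v\cdot\tilde x},\qquad \phi(x)=\big(\tilde x,\ \sinh(2v\cdot\tilde x)\big)\in\mathbb R^{n+1},
$$
$$
\widehat G(v,b)=-\sum_{s\in\{-K,0,K\}}\frac{\widehat{\mathbb E}[(x_iW_s\phi)^\sharp]}{\widehat{\mathbb E}[W_s^\sharp]} . \tag{5}
$$
Here $\widehat{\mathbb E}$ averages over a fresh batch of $N_2$ samples. For $s=0$, the first $n$ coordinates form a normalized interaction screening gradient. The last coordinate detects an error in $\widehat\rho_i$. The terms $s=\pm K$ emphasize large local fields. They amplify the effect of an error in $\widehat\rho_i$ exponentially in $K$, and the effect of errors in the other rates only polynomially.

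**Refinement.** Let
$$
\mathcal D=\big\{(v,b):\ v_i=a_i,\ \ v_j=\widehat\rho_ja_j\ (j\ne i),\ \ a\in\mathcal K_R,\ \ |b|\le\delta\big\}.
$$
Starting at zero, run $T_2$ steps of
$$
(v,b)\leftarrow\operatorname{Proj}_{\mathcal D}\big((v,b)-T_2^{-1/2}\,\widehat G(v,b)\big), \tag{6}
$$
and let $(\bar v^{(i)},\bar b^{(i)})$ be the average of the points at which $\widehat G$ was evaluated. Both $T_2$ and $N_2$ are sufficiently large fixed powers of $n/(\varepsilon\delta_0)$.

**Algorithm 1: Learning a dense Ising model under unknown noise**

1. For every site $i$, construct $\mathcal K_R$ and $\mathcal K_{R_0}$, and compute $\widehat\rho_i$ by (4).
2. For $k=0,\dots,\lceil\log_2(n/\varepsilon)\rceil$:
   - Set $\delta=2^{-k}\delta_0$ and run (6) at every site.
   - Update $\widehat\rho_i\leftarrow\widehat\rho_i/(1-2\bar b^{(i)})$ for all $i$ simultaneously.
3. Output $\widehat\rho$, $\widehat h_i=\bar v^{(i)}_i$, and $\widehat J_{ij}=(\bar v_j^{(i)}+\bar v_i^{(j)})/2$ for $i\neq j$.

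Every bridge function in (5) is a sum of a constant number of products of univariate functions. The optimization and projection steps are convex programs of polynomial size. We treat their solutions as exact, since the exponentially small errors of a polynomial-time solver do not affect the bounds below.

## 6 Theoretical results

Throughout Sections 6.1 and 6.2, Assumptions 1–3 hold, $0<\varepsilon<1/2$, and $m\ge R_0^2$.

### 6.1 Error of the initial estimator

We call the constraint sets *valid* if, for all sites and both values of $t$, we have $a^*\in\mathcal K_t$ and
$$
\mathbb P(|a\cdot\bar U|>2t)\le e^{-ct^2}\qquad\text{for all }a\in\mathcal K_t .
$$

**Theorem 2 (Initial estimator).** With probability at least $1-\varepsilon/2$, the constraint sets are valid and Step 1 gives $\max_j|\rho_j/\widehat\rho_j-1|\le\delta_0$.

The cost of this step is exponential in $\log^2(1/\delta_0)$. It is polynomial for our choice of $\delta_0$, but would be quasi-polynomial at inverse-polynomial accuracy. The refinement removes this loss.

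### 6.2 Global convergence

In a given round, write $r_j=\rho_j/\widehat\rho_j$. Define $w$ by $w_i=h_i$ and $w_j=J_{ij}/r_j$ for $j\ne i$.

**Theorem 3 (Contraction).** Suppose that the constraint sets are valid, $\varepsilon\delta_0/(2n)\le\delta\le\delta_0$, and $\max_j|r_j-1|\le\delta$. With probability at least $1-(\varepsilon/n)^2$, one round gives, for every $i$,
$$
|\rho_i/\widehat\rho_i^{\rm new}-1|\le\delta/2,\qquad \|\bar v^{(i)}-w\|_2\le\delta\sqrt{n/\delta_0}.
$$

**Theorem 4 (Polynomial-time learning).** For every $B$ there is a constant $C_B$ with the following property. If Assumptions 1–3 hold with $m\ge C_B\log(n/\varepsilon)$, then Algorithm 1 uses at most $(n/\varepsilon)^{C_B}$ samples and operations, and with probability at least $1-\varepsilon$,
$$
\max_{i,j}\ \max\big\{|\widehat J_{ij}-J_{ij}|,\ |\widehat h_i-h_i|,\ |\widehat\rho_i-\rho_i|\big\}\le\varepsilon .
$$

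Parameter errors of size $\varepsilon$ change the Hamiltonian by at most $n^2\varepsilon$. Running the algorithm with accuracy $\varepsilon/n^3$, and clipping $\widehat\rho$ at $1$, therefore learns the laws of both $X$ and $Y$ to total variation distance $\varepsilon$.

### 6.3 Spin glasses and worst-case examples

**Theorem 5.** Fix $\alpha,\beta,h_{\max}>0$, let $n$ be large, and let $d\ge n^\alpha$. In each case below, Assumptions 2 and 3 hold with constant $B$ and $m=c\log^2n$, where $B$ and $c$ depend only on $\alpha,\beta,h_{\max}$.

(a) *(Spin glasses.)* On the edges of any $d$-regular graph, $J_{jk}=\beta\zeta_{jk}/\sqrt d$, where the $\zeta_{jk}$ are independent standard Gaussians or independent uniform signs. The field is deterministic with $\|h\|_\infty\le h_{\max}$. The conclusion holds with probability $1-O(1/n)$ over $J$.

(b) *(Worst-case couplings.)* We have $h=0$ and $\lambda_{\max}(J)-\lambda_{\min}(J)\le1-\alpha$. Every row has Euclidean norm at least $\alpha$ and at most $d$ nonzero entries, each of magnitude at most $\beta/\sqrt d$.

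The SK model is case (a) on the complete graph. Thus, **for every fixed $\beta>0$, the SK model can be learned to any inverse-polynomial accuracy in polynomial time, under arbitrary unknown flip probabilities bounded by a constant less than $1/2$.** The flip probabilities may depend on $J$.

## 7 Discussion and limitations

We have shown that unknown site-dependent noise does not prevent efficient learning of dense Ising models, even at low temperature. The exponent in Theorem 4 depends on $B$ and has not been optimized, and we make no claim of practical efficiency. The theorem requires $\log(n/\varepsilon)\le m/C_B$, which for the SK model allows $\varepsilon\ge n^{-c\log n}$. It does not cover bounded-degree graphs. Asymmetric channels and higher-order interactions are two further cases that our proof leaves open.

# Appendix

## A Definitions and auxiliary lemmas

Unnumbered constants $c,C$ do not depend on $K,C_1,\dots,C_4$. Assumption 2 implies $n\ge m^2/B^2$, so $n$ exceeds any fixed constant once $C_4$ is large.

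For $t\in\{R,R_0\}$, let $\mathcal G_t$ be the set of $x_{-i}$ such that, for some value of $x_i$,
$$
\max_j|\theta_j(x)|\le t\qquad\text{and}\qquad\sum_jJ_{ij}^2\cosh^4\theta_j(x)\le B .
$$
By Assumption 3 and $m\ge R_0^2$,
$$
\mu(\mathcal G_t^c)\le n^3e^{-t^2/B^2}+e^{-m}\le e^{-ct^2}. \tag{7}
$$

**Lemma 1 (Constraint sets).** The constraint sets are valid with probability at least $1-\varepsilon/4$.

**Lemma 2 (Sampling).** Suppose that $\mu(\mathcal E^c)\le p$ and $\mathbb E[f(Y)^21_{\mathcal E}]\le V$. The average of $f$ over $N$ fresh samples is within $\eta$ of $\mathbb E[f1_{\mathcal E}]$, except with probability $Np+V/(N\eta^2)$.

**Definition (Admissible measure).** A probability measure $\pi\propto\mu^c(x_{-i})e^{g\cdot x_{-i}}1_{\mathcal E}$ is *$t$-admissible* if $\|g\|_\infty\le1$, $\mathcal E\subseteq\mathcal G_t$, and
$$
\mu(\mathcal E^c)\le(ne^{H+t})^{-C_0}.
$$
Here $H$ is the oscillation of $g\cdot x_{-i}$ on $\mathcal E$, and $C_0$ is a sufficiently large constant depending only on $B$.

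For an affine function $\ell(x)=\ell_0+\sum_{j\ne i}\ell_jx_j$, write $\ell^\circ=(\ell_j)_{j\neq i}$ and $|\ell|_*=\sum_{j\ne i}|J_{ij}||\ell_j|$.

**Lemma 3 (Anti-concentration).** Let $\pi$ be $t$-admissible, let $\ell$ be affine, and let $y\in\mathbb R$. Then:

(i) $\|\ell^\circ\|_2\le Ce^{2t}\|\ell\|_\pi$ and $|\ell_0|\le\max_x|\ell(x)|\le C\sqrt n\,e^{2t}\|\ell\|_\pi$.

(ii) $|\ell|_*\le C\|\ell\|_\pi$. In particular, $\operatorname{Var}_\pi(\theta)\ge c$.

(iii) For either sign, $|y|\,\|e^{\pm2\theta}\|_\pi\le C\big(\|ye^{\pm2\theta}+\ell\|_\pi+|\ell|_*\big)$.

The constants in (ii) and (iii) are independent of $t$ and of the tilt $g$. The lemmas are proved in Appendix E.

## B Proofs for identification and the initial estimator

### B.1 Proof of Theorem 1

For $j\ne i$,
$$
\mathbb E[e^{z_jY_j}\mid X]=\cosh z_j+\rho_jX_j\sinh z_j=\frac{\cosh z_j}{\cosh g_j}\,e^{g_jX_j}.
$$
By (1), the reweighted law of $X$ therefore gives $X_i=-1$ probability $Z_{-1}/(Z_1+Z_{-1})$. Given $X$, the variable $Y_i$ is independent of $\tilde Y$ and equals $-1$ with probability $(1-\rho_i)/2+\rho_i1\{X_i=-1\}$. This proves (2).

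Next, $g_j'=\rho_j/(1+(1-\rho_j^2)\sinh^2z_j)$, which gives
$$
|g_j'/\rho_j-1|\le z_j^2,\qquad |g_j-\rho_jz_j|\le|z_j|^3. \tag{8}
$$
The derivative of $\lambda_{\mathcal E}$ along $a^*$ is the difference between the means of $\sum_{j\ne i}g_j'a_j^*x_j$ under $\pi_{z,1}$ and $\pi_{z,-1}$. By (8), this function is within $\|z^\circ\|_2^2/m$ of $\theta-h_i$. Since $\frac{d}{ds}\mathbb E_{\pi_{z,s}}\theta=\operatorname{Var}_{\pi_{z,s}}(\theta)$, inequality (3) follows. ∎

### B.2 Proof of Theorem 2

By Lemma 1, we may condition on valid constraint sets.

**Part I: Sampling error.** Let
$$
\mathcal E_k=\mathcal G_{R_0}\cap\bigcap_{l<k}\{|a_l\cdot\bar U|\le2R_0\},\qquad\mathcal E=\mathcal E_{T_1}.
$$
The set $\mathcal E_k$ is determined before batch $k$ is drawn. By (7) and validity, each of these sets has complement of probability at most $p=(T_1+1)e^{-cR_0^2}$.

On $\mathcal E_k$ we have $|z_k\cdot\bar U|\le2LR_0$. Since $\|z_k^\circ\|_2\le B^2L$, Hoeffding's lemma and Jensen's inequality give, on this set,
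$$
\mathbb E[e^{2z_k\cdot\tilde Y}\mid X]\le e^{CLR_0},\qquad \mathbb E[e^{z_k\cdot\tilde Y}\mid X]\ge e^{-2LR_0}.
$$
The value and gradient of $\widehat q_k$ are computed from $O(n)$ averages of functions bounded by $e^{z_k\cdot\tilde Y}$. Apply Lemma 2 to each, with the set $\mathcal E_k$. By Cauchy–Schwarz, replacing $\mathcal E_k$ by $\mathcal E$ changes each expectation by at most $(pe^{CLR_0})^{1/2}$.

The quantities $n$, $T_1$, $1/\varepsilon$ and $1/\delta_0$ are all at most $e^{CLR_0}$, whereas $p\le e^{(C-cC_3)LR_0}$. Take the constant in $N_1$ large, and then $C_3$ large. With probability at least $1-\varepsilon/4$, for all sites and all $k$,
$$
|\widehat q_k(z_k)-q_{\mathcal E}(z_k)|+\|\nabla\widehat q_k(z_k)-\nabla q_{\mathcal E}(z_k)\|_2\le\delta_0^2 . \tag{9}
$$

**Part II: A direction of improvement.** We have $\|z_k^\circ\|_\infty\le BL/m\le1/2$ and $\sum_{j\ne i}|z_{k,j}|^3\le CL^3/m\le CL$. By (8), for $|s|\le1$ the function $g(z_k)\cdot x_{-i}+s\theta$ has oscillation at most $CLR_0$ on $\mathcal E$. Thus $\pi_{z_k,s}$ is $R_0$-admissible when $C_3$ is large. Since $L^2/m\le C_3^{-2}$, inequality (3) and Lemma 3(ii) give
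$$
\langle\nabla\lambda_{\mathcal E}(z_k),a^*\rangle\ge c_*,
$$
where $c_*>0$ depends only on $B$.

**Part III: Progress.** Write $\lambda=\lambda_{\mathcal E}$ and $\Lambda=\log(8B/\delta_0)$. Given $\mathcal E$, the event $|\theta|\le R$ has probability at least $1/2$. Hence $\lambda(0)\ge-2R-2$.

Suppose that $-2R-2\le\lambda(z_k)\le\Lambda$. By (2), $\nabla q_{\mathcal E}(z_k)=-\chi\nabla\lambda(z_k)$ for a scalar $\chi\ge c\delta_0$. Both gradients in (9) have zero $i$-th coordinate. The choice of $a_k$ therefore gives
$$
\langle\nabla\lambda(z_k),a_k\rangle\ge c_*-2B^2\delta_0^2/\chi\ge c_*/2 .
$$
Along the step, the second derivative of $\lambda$ in direction $a_k$ is at most $C\|a_k^\circ\|_1^2\le Cn$ in absolute value. The step size is at most $n^{-2}$, so
$$
\lambda(z_{k+1})\ge\lambda(z_k)+c_*L/(4T_1).
$$
Choose $C_2$ so that $c_*L/4>\Lambda+2R+2$. Then some iterate has $\lambda(z_k)>\Lambda$. By (2) and (9),
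$$
|\widehat\rho_i-\rho_i|\le2e^{-\Lambda}+2\delta_0^2\le\delta_0/(2B).
$$
Since $\rho_i\ge1/B$, the theorem follows. ∎

## C Proofs for global convergence

In this section, $\Gamma$ denotes a quantity $e^{C'R}$, where $C'$ depends only on $B$ and $K$ and may increase from line to line. We choose $C_1$ so large that $\Gamma\sqrt{\delta_0}$ is smaller than any required constant, for each of the finitely many occurrences of $\Gamma$.

Let $U_i=1$ and $U_j=r_jX_j$ for $j\ne i$, so that $\theta=w\cdot U$. Let $b^*=(1-1/r_i)/2$. Then $(w,b^*)\in\mathcal D$. For $(v,b)\in\mathcal D$, define
$$
\hat\theta=v\cdot U,\qquad\Delta=\hat\theta-\theta,\qquad u=b-b^*,\qquad\mathcal E=\mathcal G_R\cap\{|\hat\theta|\le2R\}.
$$
We have $|u|\le2\delta$. Also $\hat\theta=a\cdot\bar U$ for some $a\in\mathcal K_R$, so $\mu(\mathcal E^c)\le2e^{-cR^2}$. Let $G(v,b)$ be (5) with every average $\widehat{\mathbb E}[\,\cdot\,]$ replaced by $\mathbb E[\,\cdot\,1_{\mathcal E}]$.

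### C.1 An auxiliary proposition with population moments

**Proposition 1.** Under the hypotheses of Theorem 3, the denominators in $G$ are at least $1/\Gamma$, and for every $(v,b)\in\mathcal D$,
$$
\langle G(v,b),(v-w,u)\rangle\ge ce^{cK}u^2+\frac{\|v-w\|_2^2}{n\Gamma}-CK^4\delta^2 . \tag{10}
$$

*Proof.* For $s\in\{-K,0,K\}$, let $\pi_s\propto\mu^ce^{s\hat\theta}1_{\mathcal E}$, and write $\|\cdot\|_s=\|\cdot\|_{\pi_s}$. These measures have density ratios at most $\Gamma$ with respect to each other. Their tilts have entries $O(K/m)$ and oscillation $O(KR)$, so they are $R$-admissible when $C_4$ is large.

**Part I: The effect of errors in the other rates.** The multilinear extension of $e^{v'\cdot\tilde x}$, evaluated at $U$, equals $e^{v'\cdot U+\omega(v')}$, where
$$
\omega(v')=\sum_{j\ne i}\omega_j(v_j'),\qquad\omega_j(t)=\log(\cosh t+U_j\sinh t)-tU_j .
$$
We have $\omega_j(0)=\omega_j'(0)=0$, and for $|t|\le1/4$,
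$$
|\omega_j''(t)|=\frac{|1-r_j^2|}{(\cosh t+U_j\sinh t)^2}\le C\delta .
$$
For $v'=s'v$ with $|s'|\le K+3$, it follows that $|\omega(v')|\le CK^2\delta$ and $|\omega_j'(v_j')|\le CK\delta|v_j|$.

Put $\psi(x)=(v-w,u)\cdot\phi(x)$. Differentiating the extension in direction $v-w$ handles the linear part of $\psi$. Writing $\sinh$ as a difference of exponentials handles the other part. The extension of $e^{(s\mp1)v\cdot\tilde x}\psi(x)$ at $U$ is therefore
$$
e^{(s\mp1)\hat\theta}\big(\Delta+u\sinh2\hat\theta+E_\pm\big), \tag{11}
$$
where
$$
|E_\pm|\le E:=CK^2\delta\Big(|\Delta|+|u|\cosh2\hat\theta+\sum_{j\ne i}|v_j||v_j-w_j|\Big).
$$

**Part II: The effect of the error at site $i$.** Put $\gamma=r_iu$, so that $\mathbb E[y_i\mid X]=(1-2\gamma)X_i$. Average over $X_i$ using (1). Up to a common normalization, the branches $x_i=\pm1$ of a multilinear extension receive the weights $\mu^c p_\pm$, where
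$$
p_\pm=(1-\gamma)e^{\pm\theta}+\gamma e^{\mp\theta}.
$$
On $\mathcal E$,
$$
p_-e^{\hat\theta}-p_+e^{-\hat\theta}=2\big[(1-\gamma)\sinh\Delta+\gamma\sinh(2\theta+\Delta)\big],
$$
$$
p_-e^{\hat\theta}+p_+e^{-\hat\theta}=2\cosh\Delta+O(\Gamma\delta),\qquad|p_\pm e^{\mp\hat\theta}|\le C\cosh\Delta .
$$
The denominator for $s$ is thus $\mathbb E[1_{\mathcal E}\,e^{s\hat\theta}(\cosh\Delta+O(\Gamma\delta))/\cosh\theta]\ge1/\Gamma$. Combining these formulas with (11), we obtain
$$
\langle G(v,b),(v-w,u)\rangle=\sum_s\chi_sQ_s,\qquad \chi_s=\frac1{\mathbb E_{\pi_s}\cosh\Delta+O(\Gamma\delta)}\in[1/\Gamma,2], \tag{12}
$$
where
$$
Q_s\ge\mathbb E_{\pi_s}\Big[\big((1-\gamma)\sinh\Delta+\gamma\sinh(2\theta+\Delta)\big)\big(\Delta+u\sinh2\hat\theta\big)-CE\cosh\Delta\Big].
$$

Let $f=\Delta+u\sinh2\theta$. The first factor in the product is $f+(\sinh\Delta-\Delta)+O(\Gamma\delta(|\Delta|+|u|))$. The second is $f+O(\Gamma\delta|\Delta|)$. Moreover,
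$$
(\sinh\Delta-\Delta)\Delta\ge0,\qquad|(\sinh\Delta-\Delta)\,u\sinh2\theta|\le\Gamma\delta\Delta^2 .
$$
Hence the product is at least $f^2-\Gamma\delta(\Delta^2+u^2)$.

To bound the last term of $Q_s$, note that $\Delta$ is affine with coefficients $r_j(v_j-w_j)$. Since $|v_j|\le2|J_{ij}|+|v_j-w_j|$, Lemma 3(i)–(ii) gives
$$
\sum_{j\ne i}|v_j||v_j-w_j|\le4|\Delta|_*+\|(v-w)^\circ\|_2^2\le C\|\Delta\|_s+\Gamma\|\Delta\|_s^2 .
$$
On $\mathcal E$ we also have $\cosh\Delta\le1+\Gamma|\Delta|$ and $\cosh2\hat\theta\le\cosh2\theta+\Gamma|\Delta|$. Consequently,
$$
Q_s\ge\|f\|_s^2-CK^2\delta\big(\|\Delta\|_s+|u|\,\|\cosh2\theta\|_s\big)-\Gamma\delta\big(\|\Delta\|_s^2+u^2\big). \tag{13}
$$

**Part III: Large errors in the local field.** Suppose that $\|\Delta\|_0>\sqrt\delta$. Then $\|\Delta\|_s\ge\sqrt\delta/\Gamma$ for all three $s$, while $|u|\,\|\cosh2\theta\|_s\le\Gamma\delta$. Thus (13) gives $Q_s\ge\|\Delta\|_s^2/4$, and (12) is at least $\|\Delta\|_0^2/\Gamma$. Half of this exceeds $ce^{cK}u^2$, because $u^2\le4\delta^2$. By Lemma 3(i),
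$$
\|v-w\|_2^2\le n\Gamma\|\Delta\|_0^2 , \tag{14}
$$
so (10) holds.

**Part IV: Small errors in the local field.** Suppose that $\|\Delta\|_0\le\sqrt\delta$. Then $\chi_s\in[1/2,2]$.

Let $\Psi(s)=\log\mathbb E_{\pi_0}e^{s\theta}$. For $|s|\le K+4$, the tilt of $\pi_0$ by $e^{s\theta}$ is admissible, so $\Psi''(s)\ge c$ by Lemma 3(ii). Set $A_\pm(s)=\|e^{\pm2\theta}\|_s$. Replacing $\hat\theta$ by $\theta$ in $\pi_s$ gives
$$
A_\pm(s)^2=\big(1+O(\Gamma\sqrt\delta)\big)\,e^{\Psi(s\pm4)-\Psi(s)}.
$$
Therefore, each time $s$ increases by $K$, $A_+$ grows and $A_-$ shrinks by a factor of at least $D=\frac12e^{cK}$.

Let $A=\max\{A_+(K),A_-(-K)\}$. All six values $A_\pm(s)$ are at most $A$, and the four values other than $A_+(K)$ and $A_-(-K)$ are at most $A/D$. By Cauchy–Schwarz, $A_+(0)A_-(0)\ge1$. Hence $A\ge D$.

Assume $A=A_+(K)$; the other case is symmetric. Lemma 3(ii) under $\pi_0$ gives
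$$
|\Delta|_*\le C\|\Delta\|_0\le C\big(\|f\|_0+|u|A/D\big).
$$
Lemma 3(iii) under $\pi_K$, with $y=u/2$ and $\ell=\Delta$, gives
$$
|u|A\le C\big(\|f\|_K+|u|A/D+|\Delta|_*\big).
$$
These constants do not depend on $K$. For large $K$ we can therefore absorb the terms $|u|A/D$. With $\mathcal N^2=\sum_s\|f\|_s^2$, this yields
$$
D|u|\le A|u|\le C\mathcal N,\qquad\|\Delta\|_s\le\|f\|_s+A|u|\le C\mathcal N . \tag{15}
$$
Substituting (15) into (12) and (13),
$$
\langle G(v,b),(v-w,u)\rangle\ge\tfrac12\mathcal N^2-CK^2\delta\mathcal N-\Gamma\delta\mathcal N^2\ge\tfrac14\mathcal N^2-CK^4\delta^2 .
$$
Together with (14) and (15), this proves (10). ∎

### C.2 Proof of Theorem 3

Each coordinate of a bridge function in (5) is a sum of $O(1)$ terms. Each term is bounded in absolute value by $C\exp(v'\cdot\tilde y+C\|v'^\circ\|_2^2)$, where $v'=s'v$ and $|s'|\le K+3$. By Hoeffding's lemma, its conditional second moment given $X$ is at most $\Gamma$ on $\mathcal E$. The denominators are at least $1/\Gamma$, so $\|G\|_2\le\sqrt n\,\Gamma$.

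Take $T_2\ge n^2\Gamma/\delta^4$, and then $N_2$ sufficiently large. When $C_4$ is large, $e^{-cR^2}$ is smaller than any required fixed power of $\varepsilon\delta_0/n$. By Lemma 2, with probability at least $1-(\varepsilon/n)^2$, every step at every site satisfies
$$
\|\widehat G-G\|_2\le\delta^2/(1+\operatorname{diam}\mathcal D).
$$
The regret bound for projected gradient descent (Zinkevich, 2003) holds for arbitrary update vectors. It bounds the average of $\langle\widehat G,(v-w,u)\rangle$ over the iterates by
$$
\frac{(\operatorname{diam}\mathcal D)^2+\max\|\widehat G\|_2^2}{2\sqrt{T_2}}\le\delta^2 .
$$
The corresponding average for $G$ is at most $2\delta^2$. Proposition 1 and Jensen's inequality now give
$$
ce^{cK}(\bar b-b^*)^2+\frac{\|\bar v-w\|_2^2}{n\Gamma}\le CK^4\delta^2 .
$$
For sufficiently large $K$, we obtain $|\bar b-b^*|\le\delta/8$. Thus
$$
|\rho_i/\widehat\rho_i^{\rm new}-1|=2r_i|\bar b-b^*|\le\delta/2 .
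$$
The bound on $\bar v-w$ follows from $CK^4\Gamma\le1/\delta_0$. ∎

### C.3 Proof of Theorem 4

Apply Theorem 2, and then Theorem 3 in each round. The total failure probability is at most $\varepsilon$. In the last round $\delta\le\varepsilon\delta_0/n$, so
$$
\|\bar v^{(i)}-w\|_2\le\varepsilon/2,\qquad|w_j-J_{ij}|\le2\delta\le\varepsilon/2\quad(j\ne i),\qquad|\widehat\rho_i-\rho_i|\le\varepsilon .
$$
Finally, $R^2$, $LR_0$, $R_0^2$ and $\log(1/\delta_0)$ are all bounded by $\log(n/\varepsilon)$ times a constant depending on $B$. All sample sizes and iteration counts are therefore polynomial in $n/\varepsilon$, and $m\ge R_0^2$ holds for large $C_B$. ∎

## D Proof of Theorem 5

Constants in this section depend on $\alpha,\beta,h_{\max}$. Let $\mathbf E$ and $\mathbf P$ average over both $J$ and $X$.

**Part I: Interactions.** In case (a), Markov's inequality with a sufficiently high fixed moment shows that, with probability $1-O(1/n)$, every row satisfies
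$$
\|J_j\|_2\ge c,\qquad d\sum_kJ_{jk}^4\le C . \tag{16}
$$
For these Gaussian or sign matrices, the tail bound of Bandeira and van Handel (2016) reads $\mathbf P(\|J\|_{\rm op}\ge3\beta+t)\le n e^{-cdt^2/\beta^2}$. In case (b), (16) is immediate, and $\|J\|_{\rm op}\le1$ because $J$ has trace zero. In both cases, (16) gives $\max_{j,k}|J_{jk}|\le Cd^{-1/4}\le1/\log^2n$. This verifies Assumption 2.

**Part II: Joint moments of local fields.** We claim that for every $S\subseteq[n]$ and every $u\in\mathbb R^n$ supported on $S$,
$$
\mathbf E\exp\Big(\sum_ju_j\theta_j\Big)\le\exp\big(C(|S|+\|u\|_2^2)\big). \tag{17}
$$

In case (a), let $H_S$ be the sum of the terms of the Hamiltonian that involve a spin in $S$. Let $\nu$ be the product of the uniform law on $x_S$ and the Ising model with $S$ deleted. Then $\mathbb E_\nu H_S=0$, so $\mathbb E_\nu e^{H_S}\ge1$. Hence $\mathbb E_\mu f\le\mathbb E_\nu[fe^{H_S}]$ for every $f\ge0$.

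The measure $\nu$ is independent of the couplings on edges meeting $S$. For fixed $x$, the coefficient of such a coupling $J_{jk}$ in $H_S+\sum_lu_l\theta_l$ has magnitude at most $1+|u_j|+|u_k|$. Integrating over these couplings bounds the left side of (17) by
$$
\exp\Big(h_{\max}(|S|+\|u\|_1)+\frac{\beta^2}{2d}\sum_{\text{edges }jk\text{ meeting }S}(1+|u_j|+|u_k|)^2\Big).
$$
Since the graph is $d$-regular, (17) follows.

In case (b), the Poincaré inequality of Eldan et al. (2022) states that, for every external field,
$$
(1-\lambda_{\max}(J)+\lambda_{\min}(J))\operatorname{Var}(f)\le\mathbb E\sum_j\operatorname{Var}(f\mid X_{-j}).
$$
Thus every exponential tilt of $\mu$ has covariance at most $I/\alpha$. Since $\mathbb EX=0$, we get $\mathbb Ee^{(Ju)\cdot X}\le e^{\|u\|_2^2/(2\alpha)}$, which gives (17).

**Part III: Assumption 3.** By (17), $\mathbf P(|\theta_j|>t)\le Ce^{-ct^2}$. Hence $\mathbf E e^{\theta_j^2/B^2}\le C$ for large $B$. Markov's inequality and a union bound give Assumption 3(a) with probability $1-O(1/n)$.

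Let $V_k=\cosh^8\theta_k\cdot1\{|\theta_k|\le(\log d)/16\}$. Then $V_k\le\sqrt d$, and (17) gives $\mathbf E\prod_{k\in S}V_k\le C^{|S|}$ for every $S$. Let $p=\lfloor\sqrt d\rfloor$, and expand the $p$-th power of the sum of $V_k$ over the neighbors of $j$. A new index has at most $d$ choices and contributes a factor $C$. A repeated index has at most $p$ choices and contributes a factor $\sqrt d$. Therefore
$$
\mathbf E\Big(\sum_{k\sim j}V_k\Big)^p\le(Cd+p\sqrt d)^p\le((C+1)d)^p .
$$
By Markov's inequality and the tail bound on $\theta_k$, for a larger constant $C$,
$$
\mathbf P\Big(\frac1d\sum_{k\sim j}\cosh^8\theta_k>C\Big)\le e^{-p}+Cne^{-c\log^2d}\le e^{-c'\log^2n}.
$$
Now use (16) and $2J_{jk}^2\cosh^4\theta_k\le dJ_{jk}^4+d^{-1}\cosh^8\theta_k$. Markov's inequality over $J$ and a union bound over $j$ give Assumption 3(b) with $m=(c'/2)\log^2n$. In case (b), $J$ is deterministic, so no exceptional event over $J$ is needed. ∎

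## E Proofs for lemmas

### E.1 Proof of Lemma 1

The vector $a^*$ satisfies both norm constraints. Assumption 3(a) and Hoeffding's inequality give
$$
\mathbb P(|a^*\cdot\tilde Y|>t)\le n^2e^{-t^2/(4B^2)}+2e^{-t^2/(8B^4)}.
$$
Hence $a^*\in\mathcal K_t$ except with probability $e^{-ct^2}$.

The sets $\{y:|a\cdot\tilde y|>t\}$ have VC dimension $O(n)$. By the $\epsilon$-net theorem (Blumer et al., 1989), with probability at least $1-1/M_t$, every such set that misses the sample has probability at most $Cn\log(M_t)/M_t$.

For $a\in\mathcal K_t$, the conditional variance of $a\cdot\tilde Y$ given $X$ is at most $B^4$. Chebyshev's inequality therefore gives
$$
\mathbb P(|a\cdot\bar U|>2t)\le2\,\mathbb P(|a\cdot\tilde Y|>t)\le e^{-ct^2}.
$$
A union bound over the $2n$ constraint sets completes the proof. ∎

### E.2 Proof of Lemma 2

The averages of $f$ and $f1_{\mathcal E}$ coincide except with probability $Np$. Apply Chebyshev's inequality to the latter. ∎

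### E.3 Proof of Lemma 3

**Part I: Integration by parts.** We abbreviate $x_{-i}$ to $x$, and all indices below differ from $i$. Write $x^j$ for $x$ with spin $j$ flipped, and let $\partial_jf(x)=x_j(f(x)-f(x^j))/2$. Let $\|f\|_\infty$ be the maximum of $|f|$ over $\mathcal E$ and its Hamming neighbors.

The untruncated weight $\nu=\mu^ce^{g\cdot x}$ is an Ising model with local fields $\vartheta_j=h_j+g_j+\sum_{k\ne i}J_{jk}x_k$. Put
$$
S_j=x_j-\tanh\vartheta_j,\qquad\sigma_j=\operatorname{sech}^2\vartheta_j .
$$
On $\mathcal E\subseteq\mathcal G_t$,
$$
\sigma_j\ge ce^{-2t},\qquad\sum_jJ_{ij}^2\sigma_j^{-2}\le C,\qquad\sum_jJ_{ij}^2\sigma_j\ge c . \tag{18}
$$
The last bound follows from the second, $\|J_i\|_2\ge1/B$, and Hölder's inequality.

On every pair $\{x,x^j\}$, the $\nu$-weighted sum of $fS_j-\sigma_j\partial_jf$ is zero. So only pairs with exactly one point in $\mathcal E$ contribute to the sum over $\mathcal E$. Such a pair contributes at most $3\|f\|_\infty$ times the weight of its outside point. By (1), $\mu^c(\mathcal E^c)/\mu^c(\mathcal E)\le2e^t\mu(\mathcal E^c)$. It follows that
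$$
\big|\mathbb E_\pi[fS_j]-\mathbb E_\pi[\sigma_j\partial_jf]\big|\le Ce^{H+t}\mu(\mathcal E^c)\|f\|_\infty\le\xi\|f\|_\infty, \tag{19}
$$
where $\xi=(ne^t)^{-C_0/2}$.

We have $\partial_jS_j=1$, and $\partial_jS_k=-J_{jk}\sigma_k+O(J_{jk}^2)$ for $k\ne j$. For a deterministic vector $u$, (19) gives
$$
\mathbb E_\pi(u\cdot S)^2\le\|u\|_2^2-\mathbb E_\pi\sum_{j,k}(u_j\sigma_j)J_{jk}(u_k\sigma_k)+C\sum_{j,k}J_{jk}^2|u_j||u_k|+2\xi\|u\|_1^2 .
$$
This is at most $C\|u\|_2^2$, because $\|J\|_{\rm op}\le B$ and the symmetric matrix $(J_{jk}^2)$ has row sums at most $B^2$. By (19) and Cauchy–Schwarz,
$$
\Big|\mathbb E_\pi\sum_ju_j\sigma_j\partial_jf\Big|\le C\|u\|_2\big(\|f\|_\pi+\sqrt n\,\xi\|f\|_\infty\big). \tag{20}
$$

**Part II: Affine functions.** We have $\partial_j\ell=\ell_j$ and $\max_x|\ell(x)|\le\|\ell\|_\pi+2\sqrt n\|\ell^\circ\|_2$. Take $f=\ell$ and $u=\ell^\circ$ in (20). By (18),
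$$
ce^{-2t}\|\ell^\circ\|_2\le C\|\ell\|_\pi+Cn\xi\|\ell^\circ\|_2 .
$$
The last term can be absorbed. Since $\ell_0$ is the average of $\ell$ over the cube, this proves (i). It also shows that the term with $\xi$ in (20) is at most $\|\ell\|_\pi$ when $f=\ell$.

Next take $u_j=\operatorname{sign}(\ell_j)|J_{ij}|/\mathbb E_\pi\sigma_j$. Jensen's inequality and (18) give $\|u\|_2\le C$. The left side of (20) equals $|\ell|_*$, which proves the first claim of (ii). The variance bound is the case $\ell=\theta-\mathbb E_\pi\theta$, for which $|\ell|_*=\|J_i\|_2^2\ge B^{-2}$.

**Part III: Exponential functions.** We treat the plus sign; the other case is symmetric. Let
$$
f=ye^{2\theta}+\ell,\qquad F=e^{-2\theta}f,\qquad A=\|e^{2\theta}\|_\pi,\qquad\pi'\propto e^{4\theta}\pi .
$$
The tilt of $\pi'$ has entries at most $2$ and oscillation at most $H+8t$. The proofs of (18)–(20) therefore apply to $\pi'$, and we now let $\sigma_j$ refer to this measure. Direct calculation gives
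$$
\|F\|_{\pi'}=\|f\|_\pi/A,\qquad\mathbb E_{\pi'}e^{-2\theta}\le1/A,
$$
$$
\partial_jF=-(F-y)\,\frac{x_j(e^{4J_{ij}x_j}-1)}2+\ell_j\,e^{-2\theta}e^{4J_{ij}x_j}.
$$
Since $|J_{ij}|\le1/m$ is small, $J_{ij}x_j(e^{4J_{ij}x_j}-1)/2$ lies between $J_{ij}^2$ and $3J_{ij}^2$. By (18), on $\mathcal E$,
$$
\sum_jJ_{ij}\sigma_j\partial_jF=-(F-y)\,\kappa(x)+O(|\ell|_*e^{-2\theta}),\qquad c\le\kappa(x)\le C .
$$
Applying (20) under $\pi'$ with $u_j=J_{ij}$ yields
$$
|y|\le C\,\frac{\|f\|_\pi+|\ell|_*}{A}+C\sqrt n\,\xi\|F\|_\infty .
$$
By (i), $\|F\|_\infty\le C\sqrt n\,e^{6t}(|y|+\|f\|_\pi)$. Also $A\le e^{2t}$. For large $C_0$, the last term is therefore at most $|y|/2+\|f\|_\pi/A$. Rearranging proves (iii). ∎
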